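# Efficient Evaluation of Entire Training Runs for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding when to stop training requires evaluating many checkpoints of one run. A shared behavior policy does this cheaply when the checkpoints are similar, but a successful run ends far from where it starts. We ask what it costs to evaluate every checkpoint of a run, with no similarity assumption. For exact natural policy gradient with bounded step sizes, we design one behavior policy under which every checkpoint has an unbiased estimator of variance $O(T^{3/2}\log|\mathcal A|)$, where $T$ is the horizon and $\mathcal A$ is the action set. The bound depends on neither the number of checkpoints nor the number of states, and we prove that its order is optimal. The two usual ways of sharing samples cannot reach it. Pooling the checkpoints' own episodes costs $T^2\log|\mathcal A|$ up to a factor $\log^2T$, and Markov behavior policies cost $2^{\Omega(T)}$.

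## 1 Introduction

We study multi-policy evaluation when the target policies are the checkpoints of one training run. This is the problem behind early stopping. A policy is trained on a cheap reward, and its checkpoints are compared on an expensive validation reward, which may rise and then fall during training (Gao, Schulman, and Hilton 2023).

Liu, Chen, and Zhang (2025) design one behavior policy for many target policies. Under a similarity condition, its sample size does not grow with the number of targets. Their experiments use ten checkpoints from an interval of a training run, but their theory does not use the fact that an optimizer produced the targets. This suggests a question: **how much does it cost to evaluate the whole run?**

Similarity cannot answer it. The importance sampling ratio between the last and the first checkpoint can be exponential in the horizon, and a long run can pass through many nearly disjoint trajectory distributions.

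We show that the cost is nevertheless bounded, however long training lasts, and we find its exact order. Our contribution has two parts.

On the positive side, we design a behavior policy that remembers an interval of checkpoints and narrows it during the episode. Its variance bound holds for any sequence of policies with full support (Theorem 1). For natural policy gradient, the bound is $O(T^{3/2}\log|\mathcal A|)$ (Theorem 2).

On the negative side, we construct runs for which this order is necessary (Theorem 4). For large sample sizes, it is necessary even for adaptive sampling and biased estimators (Theorem 5). Table 1 compares three classes of behavior policies.

| Behavior policy | Worst-case variance over a run | Results |
|---|---|---|
| Markov | $2^{\Omega(T)}$ | Proposition 1 |
| Best mixture of the checkpoints | $T^2\log\lvert\mathcal A\rvert$, up to a factor $O(\log^2T)$ | Theorems 2, 3, 4 |
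| Unrestricted (attained by Algorithm 1) | $\Theta(T^{3/2}\log\lvert\mathcal A\rvert)$ | Theorems 1, 2, 4 |

*Table 1: The cost of evaluating a natural policy gradient run of arbitrary length, with returns normalized to one.*

## 2 Related Work

**Multiple target policies.** Liu, Chen, and Zhang (2025) and Jain, Hanna, and Precup (2024) design shared Markov behavior policies. Douglas, Persson, and Provost (2026) treat the one-step design problem. Dann, Ghavamzadeh, and Marinov (2023) and Chen, Pacchiano, and Paschalidis (2024) give instance-dependent guarantees in tabular models. Dragazis, Chen, and Pacchiano (2026) optimize a mixture of the targets in linear bandits. In the worst case, these guarantees grow with the number of targets, the number of states, or a feature dimension. Uniform exploration avoids all three, at a cost exponential in $T$ (Kearns, Mansour, and Ng 1999). *By contrast, our bound avoids all three and is polynomial in $T$.* We know of no earlier bound of this kind for a training run.

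**Mixtures and annealing.** Pooling episodes with the balance heuristic (Veach and Guibas 1995) amounts to sampling from a mixture. Amortila, Foster, and Krishnamurthy (2024) control the second moment of the best mixture through coverability, and Theorem 3(a) applies that idea to trajectories. Štefankovič, Vempala, and Vigoda (2009) cover a one-parameter Gibbs family with a short cooling schedule. This is the closest precedent, since natural policy gradient in a bandit follows such a family. *By contrast, a run in a stochastic environment need not be a Gibbs family on trajectories.* A bandit with $|\mathcal A|^T$ arms costs only $O(T\log|\mathcal A|)$ by Theorem 2, so the extra $\sqrt T$ is a multi-step effect.

**Natural policy gradient.** The method is due to Kakade (2001). Theorem 2 adapts the regret argument of Agarwal et al. (2021). Our lower bound uses the fact that the continuous-time flow follows the entropy-regularized optimal policies (Müller and Cayci 2024). *Those works ask how fast a run converges, while we ask how much data covers its whole path.*

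## 3 Background

We consider a Markov decision process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, transition function $p$, and horizon $T$. Unreachable states are ignored. The **training reward** $r$ is non-negative and sums to at most $1$ along every trajectory.

A **run** is a sequence $\pi^{(0)},\dots,\pi^{(K)}$ of Markov policies, called checkpoints, that give every action positive probability. Let $v_{k,t}$ and $q_{k,t}$ be the value functions of $\pi^{(k)}$ for the training reward. Natural policy gradient (NPG) updates

$$\pi^{(k+1)}_t(a|s)\propto\pi^{(k)}_t(a|s)\exp\big(\eta_k\,q_{k,t}(s,a)\big).\tag{1}$$

We call an NPG run **standard** if $\pi^{(0)}$ is uniform and $0<\eta_k\le1$ for all $k$.

The **validation reward** $R_{t+1}$ has an unknown distribution that depends on $(t,S_t,A_t)$, and $\sum_t|R_t|\le1$. It need not be related to $r$. We want to estimate $J_k\doteq\mathbb E_{\pi^{(k)}}[\sum_tR_t]$ for every $k$.

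A behavior policy $\mu$ may depend on past states and actions. If it uses internal randomness, we identify it with its conditional action probabilities given that history. Let $P_\mu$ and $P_k$ be the distributions of $\tau=(S_0,A_0,\dots,S_{T-1},A_{T-1})$ under $\mu$ and $\pi^{(k)}$. Define

$$M_k(\mu)\doteq\sum_\tau\frac{P_k(\tau)^2}{P_\mu(\tau)}.$$

Let $\rho_{k,t}$ be the product of the importance sampling ratios up to time $t$. When $M_k(\mu)$ is finite, the per-decision importance sampling (PDIS) estimator $G_k\doteq\sum_t\rho_{k,t}R_{t+1}$ is unbiased (Precup, Sutton, and Singh 2000). By Cauchy–Schwarz, and because $\rho_{k,t}$ is a martingale,

$$\mathbb E_\mu[G_k^2]\le\sum_t\mathbb E_\mu\big[\rho_{k,t}^2|R_{t+1}|\big]\le\sum_t\mathbb E_\mu\big[\rho_{k,T-1}^2|R_{t+1}|\big]\le M_k(\mu).$$

Equality holds when $R_T=1$. So the worst-case variance lies between $M_k(\mu)-1$ and $M_k(\mu)$. We define the **cost** of a run as

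$$\Gamma\doteq\inf_\mu\max_kM_k(\mu).$$

We write $\Gamma_{\rm mix}$ for the same infimum over **mixtures**, which draw one checkpoint and follow it for the whole episode. The uniform mixture gives $\Gamma\le\Gamma_{\rm mix}\le K+1$. Throughout, TV is the total variation distance and KL is the Kullback–Leibler divergence.

## 4 Sharing Samples in Statistics

We begin with a single decision. A **window** is an interval $I=\{i,\dots,j\}$ of checkpoint indices. Let $\pi_k$, $k\in I$, be positive distributions on $\mathcal A$ linked by losses $\ell_k(a)\ge0$:

$$\pi_{k+1}(a)=\frac{\pi_k(a)e^{-\ell_k(a)}}{1-g_k},\qquad g_k\doteq\sum_a\pi_k(a)\big(1-e^{-\ell_k(a)}\big).$$

Let $b_k\doteq\sum_a\pi_k(a)\ell_k(a)$. The inequality $\pi_k\ge(1-g_k)\pi_{k+1}$ and Jensen's inequality give

$$\mathrm{TV}(\pi_k,\pi_{k+1})\le g_k\le1-e^{-b_k}\le b_k.\tag{2}$$

Fix $0<\epsilon\le1/3$. For a non-negative sequence $x=(x_k)$, define the **price** of the window as

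$$C(I,x)\doteq1+\frac1\epsilon\sum_{k=i}^{j-1}\big(1-e^{-x_k}\big).$$

We will draw an action together with a smaller window, and later decisions will serve only that window. Choosing windows from the level sets of $k\mapsto\pi_k(a)$ loses a factor $1+O(\epsilon)$ in price. To reduce the loss to $1+O(\epsilon^2)$, we first replace $\pi_k$ by a sequence that anticipates the run and ignores its small oscillations.

Set $y_j\doteq\pi_j$. Going backward in $k$, define

$$y_k(a)\doteq\operatorname{clip}\big(y_{k+1}(a);\,(1-\epsilon)\pi_k(a),\,(1+\epsilon)\pi_k(a)\big),\qquad z_k\doteq\frac{y_k}{\sum_ay_k(a)},\tag{3}$$

where $\operatorname{clip}(x;l,u)$ is the point of $[l,u]$ nearest to $x$. This recursion is a time-reversed play operator (Krasnosel'skii and Pokrovskii 1989).

**Lemma 1 (Clipping).** *Suppose $g_k\le\epsilon$ for $i\le k<j$. Then $\sum_a\pi_k(a)^2/z_k(a)\le1/(1-\epsilon^2)$ for all $k\in I$, and*

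$$\sum_{k=i}^{j-1}\Big[\mathrm{TV}(z_k,z_{k+1})+\frac1\epsilon\sum_az_k(a)\big(1-e^{-\ell_k(a)}\big)\Big]\le\frac{1+7\epsilon^2}{\epsilon}\sum_{k=i}^{j-1}g_k.$$

Appendix A.1 gives the proof. Because $z_k$ anticipates the run, it saves on the loss term, and this saving cancels its movement to first order.

We now define the **narrowing step** for a general window $I$. Its use of level sets follows slice sampling (Neal 2003).

1. Cut $I$ between $k$ and $k+1$ whenever $g_k>\epsilon$. Compute $z_k$ by (3) within each resulting block.
2. For each action $a$ and window $I'$ inside a block, let $m(a,I')$ be the measure of the set of $\theta>0$ for which $I'$ is a maximal interval of $\{k\text{ in the block}:z_k(a)>\theta\}$.
3. Draw $(A,I')$ with probability $m(A,I')\,C(I',\ell(A))/Z$, where $Z$ is the normalizing constant.
4. For $k\in I'$, output the weight
$$\omega_k\doteq\frac{\pi_k(A)}{z_k(A)}\cdot\frac{Z}{C(I',\ell(A))}.$$
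For $k\notin I'$, output $\omega_k\doteq0$.

**Lemma 2 (Narrowing).** *For every $k\in I$ and $a\in\mathcal A$,*

$$\mathbb E\big[\omega_k\mathbf 1\{A=a\}\big]=\pi_k(a),\qquad\mathbb E\big[\omega_k^2\,C(I',\ell(A))\big]\le(1+9\epsilon^2)\,C(I,b).$$

Appendix A.2 gives the proof.

## 5 Sharing Samples in Reinforcement Learning

To repeat the narrowing step, we need losses that are consistent across time. For any run, define the centered update

$$\alpha_{k,t}(s,a)\doteq\log\frac{\pi^{(k+1)}_t(a|s)}{\pi^{(k)}_t(a|s)}+\mathrm{KL}\big(\pi^{(k)}_t(\cdot|s)\,\big\|\,\pi^{(k+1)}_t(\cdot|s)\big).\tag{4}$$

It has mean zero under $\pi^{(k)}_t(\cdot|s)$. Starting from $b_{k,T}\doteq0$, define

$$b_{k,t}(s)\doteq\max_a\Big\{\alpha_{k,t}(s,a)+\sum_{s'}p(s'|s,a)\,b_{k,t+1}(s')\Big\},\qquad\ell_{k,t}(s,a)\doteq b_{k,t}(s)-\alpha_{k,t}(s,a).\tag{5}$$

Backward induction gives $b_{k,t}\ge0$. Moreover, $\pi^{(k+1)}_t\propto\pi^{(k)}_te^{-\ell_{k,t}}$, and

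$$\sum_a\pi^{(k)}_t(a|s)\,\ell_{k,t}(s,a)=b_{k,t}(s),\qquad\ell_{k,t}(s,a)\ge\sum_{s'}p(s'|s,a)\,b_{k,t+1}(s')\ge0.\tag{6}$$

The **budget** of the run is

$$B\doteq\sum_{k=0}^{K-1}B_k,\qquad B_k\doteq\mathbb E[b_{k,0}(S_0)]=\max_\pi\mathbb E_\pi\Big[\sum_t\alpha_{k,t}(S_t,A_t)\Big].$$

For NPG, $b_{k,t}=\eta_k(v^*_t-v_{k,t})$, where $v^*$ is the optimal training value. The budget is then the training regret weighted by the step sizes.

> **Algorithm 1: Window narrowing (one episode)**
>
> **Input:** the checkpoints and the losses (5).
>
> 1. Set $\epsilon=1/(3\sqrt T)$, $I=\{0,\dots,K\}$, and $\bar\omega_k=1$ for all $k$.
> 2. For $t=0,\dots,T-1$:
>    - Apply the narrowing step to $I$ with $\pi_k=\pi^{(k)}_t(\cdot|S_t)$ and $\ell_k=\ell_{k,t}(S_t,\cdot)$.
>    - Execute the drawn action. Set $I\leftarrow I'$ and $\bar\omega_k\leftarrow\bar\omega_k\omega_k$.
> 3. **Return** the episode and the weights $\bar\omega_k$.

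The algorithm does not use the validation reward. Given the losses at the current state, each step takes time polynomial in $K$ and $|\mathcal A|$.

**Theorem 1 (Variance for Any Run).** *The behavior policy $\mu$ of Algorithm 1 satisfies, for every $k$,*

$$M_k(\mu)\le\mathbb E[\bar\omega_k^2]\le e\big(1+3\sqrt T\,B\big).$$

*Both $G_k$ and $\bar\omega_k\sum_tR_t$ are unbiased for $J_k$ and have variance at most this bound.*

Appendix A.3 gives the proof. The theorem applies to any optimizer. For NPG, the budget stays bounded as training continues, even with summable critic errors.

**Theorem 2 (Cost of Natural Policy Gradient).** *Suppose (1) is run with $0<\eta_k\le\eta$, and with $q_k$ replaced by an estimate whose error is at most $\zeta_k$ everywhere. Let $P_*$ be the trajectory distribution of an optimal policy for the training reward. Then*

$$B\le\mathrm{KL}(P_*\|P_0)+\eta T+6\eta T^2\sum_k\zeta_k.$$

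*In particular, every standard run has $B\le T(1+\log|\mathcal A|)$ and*

$$\Gamma\le e\big(1+3T^{3/2}(1+\log|\mathcal A|)\big).$$

Appendix A.4 gives the proof. For comparison, we bound what can be done by rolling out only the checkpoints.

**Theorem 3 (Mixtures).** *For any run:*

*(a) $\Gamma_{\rm mix}\le1+TB$.*

*(b) There is a mixture under which truncated importance sampling with $n$ episodes estimates every $J_k$ with mean squared error $O\big((1+B)\log(2n)/n\big)$.*

Appendix A.5 gives the proof. Part (b) shows that accepting bias replaces the factor $\sqrt T$ by $\log n$.

## 6 Lower Bounds

We now show that the exponent $3/2$ is exact and that mixtures cannot attain it.

**Theorem 4 (Optimality).** *There are absolute constants $c>0$ and $T_0$ with the following property. For every $T\ge T_0$ and every $|\mathcal A|$ that is a power of two:*

*(a) some standard run has $\Gamma\ge c\,T^{3/2}\log|\mathcal A|$;*

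*(b) some standard run has $\Gamma_{\rm mix}\ge c\,T^2\log|\mathcal A|/\log^2T$.*

*Both runs use $\eta_k=1$, in MDPs whose states record the history.*

Appendix A.6 gives the proof. The MDP has $\Theta(T)$ levels, and the action at each level reveals the checkpoint's position in the run at a finer scale. The environment makes deeper levels rarer by the same factor, so every level adds equally to the variance. A tailored behavior policy can steer toward the expensive branches. Making that steering ineffective takes a budget of order $\sqrt T$, which then forces a variance of order $T$.

The same bounds hold beyond importance sampling.

**Theorem 5 (Arbitrary Estimators).** *Fix a standard run in an MDP whose states record the history. Consider any procedure that knows everything except the validation reward and adaptively collects $n\ge4|\mathcal A|^{2T}$ complete episodes. For some validation reward and some $k$, its estimate of $J_k$ has mean squared error at least $\Gamma/(128n)$. If it only rolls out checkpoints, the same holds with $\Gamma_{\rm mix}$.*

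Appendix A.7 gives the proof. By Theorem 3(b), some lower bound on $n$ is necessary here. Finally, Theorem 2 needs both memory in the behavior policy and a bound on the step sizes.

**Proposition 1.** *(a) For even $|\mathcal A|$, there is a standard run with one state and $K=2T$ for which every Markov behavior policy has $\max_kM_k(\mu)\ge(9/8)^{T/2}$.*

*(b) For $T=2$ and $|\mathcal A|=K\ge2$, there is an NPG run from the uniform policy, with a large constant step size, for which $\Gamma\ge K/2$.*

Appendix A.8 gives the proof. Part (a) applies in particular to the behavior policy of Liu, Chen, and Zhang (2025), which is Markov.

## 7 Conclusion

All checkpoints of a standard natural policy gradient run can share one behavior policy, and the worst-case variance is $\Theta(T^{3/2}\log|\mathcal A|)$. Tailoring the behavior policy improves on the best pooling of on-policy episodes by a factor $\sqrt T$, up to logarithms.

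The results are theoretical and have three limits. Algorithm 1 needs the losses (5), which depend on the transition function. We do not show that sampled gradients or function approximation keep the budget bounded, beyond summable critic errors. The lower bounds use very large MDPs and very long runs, so short runs may be cheaper.

## A Proofs

### A.1 Proof of Lemma 1

Write $y_k=(1+\epsilon\sigma_k)\pi_k$, where $|\sigma_k(a)|\le1$ and $\sigma_j=0$. Let $\bar\sigma_k\doteq\sum_a\pi_k(a)\sigma_k(a)$ and $Y_k\doteq\sum_ay_k(a)=1+\epsilon\bar\sigma_k$. Since $1/(1+\epsilon\sigma)\le(1-\epsilon\sigma)/(1-\epsilon^2)$ for $|\sigma|\le1$,

$$\sum_a\frac{\pi_k(a)^2}{z_k(a)}\le\frac{(1+\epsilon\bar\sigma_k)(1-\epsilon\bar\sigma_k)}{1-\epsilon^2}\le\frac1{1-\epsilon^2}.$$

For the second claim, let $d_k\doteq\pi_{k+1}-\pi_k$ and $c_k\doteq\sum_a\sigma_k(a)d_k(a)$. By (2), $|c_k|\le2g_k$.

If $y_{k+1}(a)>y_k(a)$, the upper clip is active and $\sigma_k(a)=1$. If $y_{k+1}(a)<y_k(a)$, then $\sigma_k(a)=-1$. So for each action,

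$$\begin{aligned}|y_{k+1}-y_k|&=\sigma_k(y_{k+1}-y_k)\\&=\sigma_kd_k+\epsilon\big(\sigma_k\sigma_{k+1}\pi_{k+1}-\sigma_k^2\pi_k\big)\\&\le\sigma_kd_k+\tfrac\epsilon2\sigma_k^2d_k+\tfrac\epsilon2\big(\sigma_{k+1}^2\pi_{k+1}-\sigma_k^2\pi_k\big).&&(2\sigma_k\sigma_{k+1}\le\sigma_k^2+\sigma_{k+1}^2)\end{aligned}$$

The last term telescopes to a non-positive number because $\sigma_j=0$. By (2), $\sum_a\sigma_k^2d_k\le g_k$. The triangle inequality gives $\mathrm{TV}(z_k,z_{k+1})\le\|y_{k+1}-y_k\|_1/Y_k$. Therefore

$$\sum_k\mathrm{TV}(z_k,z_{k+1})\le\frac1{1-\epsilon}\sum_k\Big(c_k+\frac\epsilon2g_k\Big).\tag{7}$$

Next, $\pi_ke^{-\ell_k}=(1-g_k)(\pi_k+d_k)$ and $\sum_ad_k(a)=0$, so

$$\sum_az_k(a)\big(1-e^{-\ell_k(a)}\big)=1-\frac{1-g_k}{Y_k}(Y_k+\epsilon c_k)=g_k-\epsilon\,\frac{1-g_k}{Y_k}\,c_k.\tag{8}$$

By (7) and (8), the left side of the claim is at most

$$\sum_k\Big[\frac{g_k}\epsilon+c_k\Big(\frac1{1-\epsilon}-\frac{1-g_k}{Y_k}\Big)+\frac{\epsilon g_k}{2(1-\epsilon)}\Big].$$

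Since $g_k\le\epsilon\le1/3$, the coefficient of $c_k$ lies between $0$ and $\frac1{1-\epsilon}-\frac{1-\epsilon}{1+\epsilon}\le3\epsilon$. Each summand is thus at most $g_k/\epsilon+6\epsilon g_k+\frac34\epsilon g_k$. ∎

### A.2 Proof of Lemma 2

An index $k$ lies in exactly one maximal interval when $\theta<z_k(a)$, and in none otherwise. Hence

$$\sum_{I'\ni k}m(a,I')=z_k(a).\tag{9}$$

Substituting the definition of $\omega_k$ and using (9) gives the first claim. Together with Lemma 1, it also gives

$$\mathbb E\big[\omega_k^2\,C(I',\ell(A))\big]=Z\sum_a\frac{\pi_k(a)^2}{z_k(a)}\le\frac Z{1-\epsilon^2}.$$

It remains to bound $Z$. A maximal interval starts either at the first index of its block or at an index $k+1$ with $z_k(a)\le\theta<z_{k+1}(a)$. Integrating over $\theta$ and summing over $a$, the total $m$-mass of a block is

$$1+\sum_k\mathrm{TV}(z_k,z_{k+1}),$$

where $k$ ranges over the block without its last index. By (9), the windows containing both $k$ and $k+1$ have mass at most $z_k(a)$ for action $a$. So by Lemma 1, the block contributes at most $1+(1+7\epsilon^2)\epsilon^{-1}\sum_kg_k$ to $Z$.

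Each cut adds one block and occurs at an index with $1\le g_k/\epsilon$. Summing over blocks and using (2),

$$Z\le(1+7\epsilon^2)\Big(1+\frac1\epsilon\sum_{k=i}^{j-1}g_k\Big)\le(1+7\epsilon^2)\,C(I,b).$$

Finally, $(1+7\epsilon^2)/(1-\epsilon^2)\le1+9\epsilon^2$ for $\epsilon\le1/3$. ∎

### A.3 Proof of Theorem 1

Fix $k$. Let $I_t$ and $\bar\omega_{k,t}$ be the window and the weight before step $t$. If $\bar\omega_{k,t}\ne0$, then $k\in I_t$. By the first claim of Lemma 2 and induction on $t$, every trajectory $\tau_0$ satisfies

$$\mathbb E\big[\bar\omega_k\mathbf 1\{\tau=\tau_0\}\big]=P_k(\tau_0).$$

Thus $\mu$ covers $\pi^{(k)}$, both estimators are unbiased, and $\mathbb E[\bar\omega_k\mid\tau]=P_k(\tau)/P_\mu(\tau)$. Jensen's inequality gives $M_k(\mu)\le\mathbb E[\bar\omega_k^2]$.

Let $b_t(s)$ and $\ell_t(s,a)$ denote the sequences (5), indexed by checkpoints. The price $C(I,\cdot)$ is concave and non-decreasing, so

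$$\begin{aligned}\mathbb E\big[\bar\omega_{k,t+1}^2\,C(I_{t+1},b_{t+1}(S_{t+1}))\big]&\le\mathbb E\big[\bar\omega_{k,t+1}^2\,C(I_{t+1},\ell_t(S_t,A_t))\big]&&\text{(Jensen and (6))}\\&\le(1+9\epsilon^2)\,\mathbb E\big[\bar\omega_{k,t}^2\,C(I_t,b_t(S_t))\big].&&\text{(Lemma 2 and (6))}\end{aligned}$$

The price equals $1$ at time $T$, and its expectation at time $0$ is at most $1+B/\epsilon$. With $\epsilon=1/(3\sqrt T)$, we have $(1+9\epsilon^2)^T\le e$. ∎

### A.4 Proof of Theorem 2

We use the performance difference identity (Kakade and Langford 2002): for any policy $\pi$,

$$v_{\pi,t}(s)-v_{k,t}(s)=\mathbb E_\pi\Big[\sum_{i\ge t}\big(q_{k,i}(S_i,A_i)-v_{k,i}(S_i)\big)\,\Big|\,S_t=s\Big].\tag{10}$$

The function $\alpha_k/\eta_k$ is the centered critic, so it differs from $q_k-v_k$ by at most $2\zeta_k$. Applying (10) to the maximizer in $B_k$ and to the optimal policy gives

$$B_k\le\mathbb E_{P_*}\Big[\sum_t\alpha_{k,t}(S_t,A_t)\Big]+4\eta T\zeta_k.\tag{11}$$

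Let $D_{k,t}(s)\ge0$ be the KL term in (4). Averaging (4) under $\pi^{(k+1)}$ gives $\sum_a\pi^{(k+1)}_t(a|s)\alpha_{k,t}(s,a)\ge D_{k,t}(s)$. Now apply (10) with $\pi=\pi^{(k+1)}$ and drop the non-negative terms after time $t$:

$$v_{k+1,t}(s)-v_{k,t}(s)+2T\zeta_k\ge D_{k,t}(s)/\eta.$$

Values lie in $[0,1]$, so $\sum_kD_{k,t}(s)\le\eta(1+2T\sum_k\zeta_k)$. When we sum (11) over $k$, the log-ratios in (4) telescope:

$$B\le\mathbb E_{P_*}\Big[\log\frac{P_K}{P_0}\Big]+\eta T+(2T^2+4T)\,\eta\sum_k\zeta_k.$$

The first term is at most $\mathrm{KL}(P_*\|P_0)$, which is at most $T\log|\mathcal A|$ when $\pi^{(0)}$ is uniform. Theorem 1 gives the bound on $\Gamma$. ∎

### A.5 Proof of Theorem 3

**(a)** By (6), $\mathbb E_{P_k}[b_{k,t}(S_t)]$ is non-increasing in $t$. Coupling two consecutive checkpoints until their first different action and using (2),

$$\mathrm{TV}(P_k,P_{k+1})\le\sum_t\mathbb E_{P_k}[b_{k,t}(S_t)]\le TB_k.$$

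Let $\nu\doteq\max_kP_k$. Since $\nu\le P_0+\sum_k(P_{k+1}-P_k)^+$, its total mass is at most $1+TB$.

In the manner of Kiefer and Wolfowitz (1960), choose the mixture $Q$ that maximizes $\sum_\tau\nu(\tau)\log Q(\tau)$ on the common support of the checkpoints. The derivative in the direction $P_k-Q$ is non-positive, so

$$\sum_\tau\frac{P_k^2}Q\le\sum_\tau\frac{\nu P_k}Q\le\sum_\tau\nu\le1+TB.$$

**(b)** Let $u_k\doteq\sum_{i<k}B_i$. By (4), each log-ratio is at most the corresponding $\alpha$. Hence $\mathrm{KL}(P_k\|P_i)\le u_k-u_i$ for $i\le k$.

Draw $V$ uniformly from $[-1,B]$, and let $\mu$ follow the first checkpoint $i$ with $u_i\ge V$. Fix $k$ and $0<\delta\le1$. Let $Q$ be the trajectory distribution given $V\in[u_k-\delta,u_k]$. Then $P_\mu\ge\delta Q/(1+B)$, and convexity gives

$$\delta\ge\mathrm{KL}(P_k\|Q)=\mathbb E_{P_k}\Big[\log\frac{P_k}Q-1+\frac Q{P_k}\Big]\ge P_k\big(P_k/Q\ge e^2\big).$$

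The last step holds because the integrand is non-negative, and is at least $1$ on that event. With $\rho\doteq P_k/P_\mu$ and $c_B\doteq e^2(1+B)$, it follows that $P_k(\rho>y)\le c_B/y$ for all $y>0$.

Average $\rho\,\mathbf 1\{\rho\le c_B\sqrt n\}\sum_tR_t$ over $n$ episodes. The bias is at most $1/\sqrt n$. The second moment of one term is at most

$$\int_0^{c_B\sqrt n}\min(1,c_B/y)\,dy=c_B\big(1+\tfrac12\log n\big).\qquad∎$$

### A.6 Proof of Theorem 4

We first show that NPG can follow a large family of prescribed paths. Let $T_2\doteq\lfloor T/2\rfloor$, $T_1\doteq T-T_2$, and $H\doteq T_2\log|\mathcal A|$.

A **loss tree** consists of the first $T_1$ steps of an MDP whose states record the history. Its leaves are the states at time $T_1$. Each leaf carries a loss $h_u\in[0,H]$, where $u$ ranges over a compact interval. The loss is continuous and non-decreasing in $u$, and it is zero at the left endpoint. Going backward through the tree, define

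$$h_u(s,a)\doteq\sum_{s'}p(s'|s,a)h_u(s'),\quad h_u(s)\doteq-\log\Big(\frac1{|\mathcal A|}\sum_ae^{-h_u(s,a)}\Big),\quad\pi_u(a|s)\propto e^{-h_u(s,a)}.\tag{12}$$

Call two policies *$\delta$-close* if their log-probabilities differ by at most $\delta$ everywhere on the tree.

**Lemma 3 (Realization).** *For every $\delta>0$, a loss tree can be completed to an MDP of horizon $T$ that has a standard run, with $\eta_k=1$, of the following kind. Every checkpoint is $\delta$-close to some $\pi_u$, and every $\pi_u$ is $\delta$-close to some checkpoint.*

*Proof.* Fix $\delta'>0$. Choose a grid $u_0<\dots<u_m$ that includes both endpoints, such that each leaf loss changes by at most $\delta'$ between neighbors. On entering a leaf, the environment draws a label. The label is $i\in\{1,\dots,m\}$ with probability $(h_{u_i}-h_{u_{i-1}})/H$, and is $\infty$ otherwise.

Fix $\gamma>1$. The training reward is zero in the tree. In each of the last $T_2$ steps, one action pays $1/T_2$ and the others pay $(1-\gamma^{-2i})/T_2$, with $\gamma^{-\infty}=0$.

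For $\beta\ge0$, set $V_{\beta,T}\doteq0$ and

$$Q_{\beta,t}\doteq\beta r+pV_{\beta,t+1},\qquad V_{\beta,t}(s)\doteq\log\Big(\frac1{|\mathcal A|}\sum_ae^{Q_{\beta,t}(s,a)}\Big),\qquad\tilde\pi_\beta\propto e^{Q_\beta}.$$

Differentiating in $\beta$ shows that $\partial_\beta Q_\beta$ satisfies the Bellman equations of $\tilde\pi_\beta$. So the logits $Q_\beta$ solve the smooth differential equation $\dot\theta=q_{\operatorname{softmax}(\theta)}$ with $\theta(0)=0$. NPG with constant step size $\eta$ is Euler's method for this equation. As $\eta\to0$, it converges to the solution uniformly on bounded intervals of $\beta$. Multiplying the reward by $\eta$ gives the same run with step size $1$. It therefore suffices to prove the claim for the family $\{\tilde\pi_\beta:0\le\beta\le\gamma^{2m+1}\}$.

Averaged over labels, $V_\beta$ at a leaf equals $\beta-\tilde h_\beta$, where

$$\tilde h_\beta\doteq\sum_{i=1}^m(h_{u_i}-h_{u_{i-1}})\,\varphi(\beta\gamma^{-2i}),\qquad\varphi(y)\doteq-\log_{|\mathcal A|}\frac{1+(|\mathcal A|-1)e^{-y/T_2}}{|\mathcal A|}.$$

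So on the tree, $\tilde\pi_\beta$ is the policy (12) for the leaf losses $\tilde h_\beta$. The function $\varphi$ increases continuously from $0$ to $1$.

Let $1\le j\le m$ and $\beta\in[\gamma^{2j-1},\gamma^{2j+1}]$. Then $\varphi(\beta\gamma^{-2i})$ is at least $\varphi(\gamma)$ for $i<j$ and at most $\varphi(1/\gamma)$ for $i>j$. For large $\gamma$, this gives $|\tilde h_\beta-h_{u_j}|\le2\delta'$ at every leaf. The same bound holds with $j=0$ for $\beta\in[0,\gamma]$. The log-probabilities in (12) are uniformly continuous in the leaf losses, so a small enough $\delta'$ proves the lemma. ∎

With $\delta=1/(3T)$, the probabilities of a tree event under two $\delta$-close policies differ by a factor of at most $e^{1/3}$. So it suffices to prove both lower bounds for the family $\{\pi_u\}$ using only tree events. Passing to the actual run loses at most a factor $e$.

In the construction, a choice among $2^i$ *options* is made by $\lceil i/\log_2|\mathcal A|\rceil$ actions with deterministic transitions between them. Each option corresponds to equally many action sequences. Then (12) holds with options in place of actions. Leaves reached early idle until time $T_1$.

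**Step 1: A switch.** Let

$$L\doteq\lfloor T/8\rfloor,\qquad C_0\doteq e^{11},\qquad\kappa\doteq\frac1{16C_0L}.$$

A *bump of width $w$* is an even $C^1$ function $\psi$ that is positive on $(-w,w)$, vanishes elsewhere, and satisfies

$$\psi(x)+\psi(w-x)=1\ \text{ on }[0,w],\qquad|\xi|\le\tfrac14,\quad\text{where }\xi\doteq\frac{\psi'}{\kappa+\psi}.$$

The bound on $\xi$ implies $\log(1+1/\kappa)\le w/4$. Parts (a) and (b) will use different bumps, both with $w=O(\sqrt T)$.

Let $W\doteq3w$. For an *input* $x\in[0,W]$ and an option $a\in\{0,1,2,3\}$, define

$$\begin{aligned}\phi_x(a)&\doteq\frac{\kappa+\psi(x-aw)}{1+4\kappa},&F_a(x)&\doteq x-\log\Big(1+\frac{\psi(x-aw)}\kappa\Big),\\X_a(x)&\doteq\tfrac32\operatorname{clip}\big(F_a(x)-(a-1)w;\,0,\,2w\big),&Y_a(x)&\doteq3\big(x-\log(4\phi_x(a))\big)-2X_a(x).\end{aligned}$$

Here $\phi_x$ is a probability distribution. The function $F_a$ is increasing on $\mathbb R$ and fixes the points $(a\pm1)w$. Call $a$ *active* at $x$ if $|x-aw|<w$. Where $a$ is active,

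$$X_a'(x)=\tfrac32\big(1-\xi(x-aw)\big)\in\big[\tfrac98,\tfrac{15}8\big].$$

On either side of that interval, $X_a$ is constant. So $X_a$ is a non-decreasing map of $[0,W]$ into itself. Up to a constant, $Y_a$ equals $3\big(F_a-\operatorname{clip}(F_a-(a-1)w;0,2w)\big)$, so it is also non-decreasing. Since $|\log(4\phi_x(a))|\le\log(1+1/\kappa)\le w/4$, we have $Y_a\in[-3W,4W]$.

A *switch* with input $x$ offers four options. After option $a$, one of two things happens:

- with probability $1/3$, the episode stops at a leaf with loss $Y_a(x)$;
- with probability $2/3$, it continues to a switch with input $X_a(x)$.

After the $L$-th switch, continuing leads instead to a leaf with loss $X_a(x)$.

By backward induction, a switch with input $x$ has loss $x$ and policy $\phi_x$ under (12). Indeed, option $a$ has loss $\frac23X_a(x)+\frac13Y_a(x)=x-\log(4\phi_x(a))$.

Differentiating $\sum_a\phi_x(a)=1$ gives $\sum_a\phi_x(a)\xi(x-aw)=0$. Inactive options have $\xi=0$ and total probability at most $4\kappa$. Therefore

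$$\tfrac32(1-4\kappa)\le\sum_{a\text{ active}}\phi_x(a)X_a'(x)\le\tfrac32.\tag{13}$$

**Step 2: The tree.** Let $N$ be the largest power of two with $18NW\le H$. It exists for $T\ge T_0$, and $N=\Theta(T\log|\mathcal A|/W)$. Let $U\doteq NW$. We first define the losses for $u\in[0,U]$.

The tree begins with a *gate* of $L$ steps. One action sequence passes the gate. All others lead to *outside* leaves with loss $H$.

Behind the gate is a choice of $a_0\in\{0,\dots,N-1\}$. It leads to a chain of $L$ switches whose first input is $\operatorname{clip}(u-a_0W;0,W)$. To every leaf below $a_0$, we add the loss

$$3W+a_0W+2\big(u-(a_0+1)W\big)^+.$$

A common addition does not change the policies of the switches. All leaves behind the gate now have non-decreasing losses in $[0,9NW]\subseteq[0,H/2]$.

Option $a_0$ has loss $3W+u+\operatorname{dist}(u,[a_0W,(a_0+1)W])$. Since $W\ge\log3$, the option whose interval contains $u$ has probability at least $\big(1+2\sum_{i\ge0}e^{-iW}\big)^{-1}\ge1/4$. Since $L\log|\mathcal A|\le H/2$, the policy $\pi_u$ passes the gate with probability at least $1/2$.

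To make the losses start at zero, extend them to $u\in[-2,0]$ by linear interpolation in two phases:

- On $[-2,-1]$, the losses behind the gate grow from $0$ to their values at $u=0$, and the outside losses stay at $0$. The gate is passed with probability at most $|\mathcal A|^{-L}$.
- On $[-1,0]$, the outside losses grow to $H$, and the other losses stay fixed.

The depth is at most $3L+\lceil\log_{|\mathcal A|}N\rceil\le3T/8+\log_2T+2$, which is at most $T_1$ for $T\ge T_0$. So this is a loss tree.

**Step 3: A lower bound for any behavior policy.** Fix $1\le j\le L$ and a sequence of options $\mathbf c=(a_0,\dots,a_j)$. Let $E_{\mathbf c}$ be the event that the episode passes the gate, chooses $\mathbf c$, and stops after switch $j$. These events are disjoint over all $j$ and $\mathbf c$.

The stopping coins contribute the factor $\lambda_j\doteq\frac12(2/3)^j$ under every policy. Write the probability of $E_{\mathbf c}$ as $\lambda_j\pi_u(\mathbf c)$ under $\pi_u$, and as $\lambda_j\mu(\mathbf c)$ under $\mu$. For each $j$, we have $\sum_{\mathbf c}\mu(\mathbf c)\le1$.

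Let $M_u(\mu)$ be the second moment for the target $\pi_u$. Group trajectories by the events $E_{\mathbf c}$ and average over $u\in[0,U]$. For any non-negative test functions $f_{\mathbf c}$, two applications of Cauchy–Schwarz give

$$\sup_uM_u(\mu)\ge\sum_{j=1}^L\frac{\lambda_j}U\sum_{\mathbf c}\int_0^U\frac{\pi_u(\mathbf c)^2}{\mu(\mathbf c)}\,du\ge\sum_{j=1}^L\frac{\lambda_j}U\cdot\frac{\big(\int_0^U\sum_{\mathbf c}\pi_u(\mathbf c)f_{\mathbf c}(u)\,du\big)^2}{\sum_{\mathbf c}\mu(\mathbf c)\int_0^Uf_{\mathbf c}(u)^2\,du}.\tag{14}$$

Let $x_{\mathbf c}(u)\doteq X_{a_j}\circ\dots\circ X_{a_1}\big(\operatorname{clip}(u-a_0W;0,W)\big)$. This function is continuous, piecewise $C^1$, and non-decreasing, with values in $[0,W]$. Hence $\int_0^Ux_{\mathbf c}'\,du\le W$.

**Step 4: Proof of (a).** Take $\psi(x)=\cos^2(\pi x/(2w))$ on $[-w,w]$, with $w=2\pi/\sqrt\kappa$. Then $\psi'^2\le\kappa\psi/4$, so $|\xi|\le1/4$. At most two options are active at any input, so

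$$\sum_a\phi_x(a)\,\xi(x-aw)^2\le\kappa/2.$$

Using $\sqrt{1-\xi}\ge1-\xi/2-\xi^2/2$, we obtain

$$\sum_{a\text{ active}}\phi_x(a)\sqrt{X_a'(x)}\ge\sqrt{3/2}\,(1-5\kappa).$$

Apply this at each switch with the chain rule. The gate contributes a factor of at least $1/2$, the choice of $a_0$ contributes at least $1/4$, and $(1-5\kappa)^L\ge1/2$. So for almost every $u\in[0,U]$,

$$\sum_{\mathbf c}\pi_u(\mathbf c)\sqrt{x_{\mathbf c}'(u)}\ge\tfrac1{16}(3/2)^{j/2}.$$

Use $f_{\mathbf c}=\sqrt{x_{\mathbf c}'}$ in (14). Each denominator is at most $W$, so

$$\sup_uM_u(\mu)\ge\sum_{j=1}^L\frac{\lambda_j}U\cdot\frac{U^2(3/2)^j}{256\,W}=\frac{LN}{512}.$$

Here $W=\Theta(\sqrt T)$, so $LN=\Theta(T^{3/2}\log|\mathcal A|)$.

**Step 5: Proof of (b).** We use a much narrower bump. Let $d\doteq\lceil\log_2(1/\kappa)\rceil+2$ and $w\doteq240d^2$. For $t\in[0,1]$ and $|x|\le w$, define

$$\chi(t)\doteq\frac{t^d}{t^d+(1-t)^d},\qquad\psi(x)\doteq\chi(1-|x|/w).$$

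Let $\Lambda\doteq\chi(1-\chi)/(t(1-t))^2$. Direct differentiation gives $|\chi'|\le d\Lambda/4$ and $|\chi''|\le2d^2\Lambda$. On $[1/3,2/3]$, we have $\Lambda\le21\chi$. For $t\le1/3$,

$$\Lambda\le\Big(\frac t{1-t}\Big)^{d-2}(1-t)^{-4}\le6\kappa,$$

and by symmetry $\Lambda\le6\kappa$ for $t\ge2/3$. So $\Lambda\le21(\kappa+\chi)$ everywhere, which gives

$$|\xi|\le\frac{6d}w\le\frac14,\qquad|\xi'|\le\frac{|\psi''|}{\kappa+\psi}+\xi^2\le\frac{78d^2}{w^2}\le\frac1W.$$

For a word $\mathbf a=(a_1,\dots,a_j)$, let $X_{\mathbf a}\doteq X_{a_j}\circ\dots\circ X_{a_1}$. Let $\phi_x(\mathbf a)$ be the product of its option probabilities, starting from input $x$. Call $x$ *live* for $\mathbf a$ if every option is active when it is taken. Let $\operatorname{sl}(\mathbf a)$ be the supremum of $X_{\mathbf a}'$ over live inputs, or $0$ if there are none. This quantity is submultiplicative under concatenation, and it is at most $2$ for a single option.

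Every active map expands distances by at least $9/8$. So after $i$ switches, the images of two live inputs differ by at most $W(8/9)^{j-i}$. Since $|(\log X_a')'|\le4/(3W)$, their values of $\log X_{\mathbf a}'$ differ by at most $\frac43\sum_{i\ge1}(8/9)^i<11$. Thus

$$\operatorname{sl}(\mathbf a)\le C_0X_{\mathbf a}'(x)\quad\text{for every live }x.\tag{15}$$

Define $\Sigma_j\doteq(2/3)^j\sup_x\sum_{\mathbf a}\phi_x(\mathbf a)\operatorname{sl}(\mathbf a)$, where the sum is over words of length $j$ and $\Sigma_0=1$. By (13) and (15), the words for which $x$ is live contribute at most $C_0$.

Split every other word at its first inactive option, in position $i$. After normalization, the prefixes contribute at most $C_0$, the inactive option at most $4\kappa\cdot2$, and the suffixes at most $\Sigma_{j-i}$. Hence

$$\Sigma_j\le C_0+8C_0\kappa\sum_{i=1}^j\Sigma_{j-i}.$$

Since $8C_0\kappa L=1/2$, induction gives $\Sigma_j\le2C_0$ for all $j\le L$.

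It follows that for every $u\in[-2,U]$,

$$\sum_{\mathbf c}\pi_u(\mathbf c)\operatorname{sl}(a_1,\dots,a_j)\le2C_0(3/2)^j.\tag{16}$$

For $u\ge-1$, the switches have the policies of Step 1, so (16) follows from the bound on $\Sigma_j$. For $u<-1$, the left side is at most $|\mathcal A|^{-L}2^j\le1$. By linearity, (16) also holds with any mixture $\mu$ in place of $\pi_u$.

Now use $f_{\mathbf c}=x_{\mathbf c}'$ in (14). We have $\int f_{\mathbf c}^2\le W\operatorname{sl}(a_1,\dots,a_j)$, so by (16) each denominator is at most $2C_0W(3/2)^j$. As in Step 4, the lower bound in (13) gives $\sum_{\mathbf c}\pi_u(\mathbf c)x_{\mathbf c}'(u)\ge\frac1{16}(3/2)^j$ for almost every $u\in[0,U]$. Every mixture therefore has

$$\sup_uM_u(\mu)\ge\sum_{j=1}^L\frac{\lambda_j}U\cdot\frac{U^2(3/2)^{2j}}{256\cdot2C_0W(3/2)^j}=\frac{LN}{1024\,C_0}.$$

Here $W=\Theta(\log^2T)$, so $LN=\Theta(T^2\log|\mathcal A|/\log^2T)$. ∎

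### A.7 Proof of Theorem 5

We use Le Cam's two-point method. Only the last validation reward is non-zero, and it is Bernoulli. Its mean may depend on all of $\tau$ because the states record the history.

Under the first hypothesis, the mean is $1/2$. Let $\bar P$ be the average distribution of the procedure's $n$ trajectories under this hypothesis, and let $Q\doteq(\bar P+P_0)/2$. Then $Q$ is the trajectory distribution of a behavior policy. That policy is a mixture if the procedure only rolls out checkpoints. So for some $k$, the quantity $M\doteq\sum_\tau P_k^2/Q$ is at least $\Gamma$, or at least $\Gamma_{\rm mix}$ in the second case.

Under the second hypothesis, the mean is $1/2+x(\tau)$, where

$$x\doteq\frac{P_k}{4Q\sqrt{nM}}.$$

Since $P_k/Q\le2|\mathcal A|^T$ and $M\ge1$, the condition on $n$ gives $x\le1/4$. The two values of $J_k$ differ by $\Delta\doteq\frac14\sqrt{M/n}$.

For $x\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+x))\le4x^2$. By the chain rule and $\bar P\le2Q$, the divergence between the two transcripts is at most $4n\sum_\tau\bar Px^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two mean squared errors thus sum to at least $\frac12\cdot\frac{\Delta^2}2$, and one of them is at least $\Delta^2/8=M/(128n)$. ∎

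### A.8 Proof of Proposition 1

**(a)** Let half of the actions pay $1/T$ and the others pay $0$, and take $\eta_k=1$. After $K=2T$ updates, the paying half has probability $e^2/(1+e^2)>3/4$ at every step. Hence $\mathrm{TV}(\pi^{(0)}_t,\pi^{(K)}_t)\ge1/4$.

For a Markov behavior policy, the second moment factorizes:

$$M_k(\mu)=\prod_t\sum_a\frac{\pi^{(k)}_t(a)^2}{\mu_t(a)}\ge\prod_t\big(1+4\,\mathrm{TV}(\pi^{(k)}_t,\mu_t)^2\big).$$

At each step, the squared distances for $k=0$ and $k=K$ sum to at least $1/32$. Therefore $M_0(\mu)M_K(\mu)\ge(9/8)^T$.

**(b)** The first action $a\in\{1,\dots,K\}$ pays nothing and leads to its own state. There, one action pays $x_a\doteq\frac12+\frac a{2K^2}$ and the others pay $x_a-\frac{a^2}{4K(K-1)}$. All rewards lie in $[0,1]$.

Under the uniform policy, the first action $a$ has value $x_a-a^2/(4K^2)$. As the step size $\eta$ tends to infinity, its value under each later checkpoint tends to $x_a$. Its logit at checkpoint $k\ge1$ is therefore

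$$\eta\Big(\frac k2+\frac{2ka-a^2}{4K^2}+o(1)\Big).$$

The leading term has its unique maximum at $a=k$. So checkpoint $k$ takes the first action $k$ with probability tending to $1$. Any behavior policy takes some first action with probability at most $1/K$. Hence $\Gamma\ge K/2$ for large $\eta$. ∎
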